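\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\eps}{\varepsilon}

\title{Exact Minimax Rates for Contextual Pricing and Inventory Learning under Censored Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer who runs out of stock learns that demand was high, but not how high. We study a seller who observes a $d$-dimensional context, chooses a price and an inventory level, and sees only the resulting sales. Han, Liang, Lin, Ding and Zhang determined the minimax regret of this problem up to logarithmic factors. Their result requires context smoothness $\alpha\le1$, price smoothness $\beta\in\{1,2\}$, i.i.d.\ contexts, and upper and lower bounds on the noise density. We propose the Tail-Mean UCB (TM-UCB) algorithm and prove that the minimax regret is
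\[
\Theta\big(T^{\frac{\gamma+1}{\gamma+2}}\big),\qquad \gamma=\frac d\alpha+\frac1\beta,
\]
for all $\alpha,\beta>0$, with no logarithmic factor and for arbitrary exogenous contexts. The noise may have atoms, gaps and an unbounded upper tail, provided its law is $\alpha$-H\"older in the context. A second regime covers smooth heteroscedastic noise. The proof calibrates sales by a lower tail mean and uses a Remez inequality to show that local polynomial fits need only a bounded average number of batches per cell at each accuracy level.
\end{abstract}

\section{Introduction}

A stocking decision determines both what a seller earns and what the seller learns. Customers who find the shelf empty leave no record, so the cost of turning them away is never observed. If the seller also sets prices and market conditions keep changing, prices must be compared using incomplete records collected under different conditions.

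Han, Liang, Lin, Ding and Zhang \cite{han} studied this problem under a nonparametric location model. For context smoothness $\alpha\le1$, they obtained the rates
\[
\widetilde\Theta\big(T^{\frac{d+2\alpha}{d+3\alpha}}\big)
\qquad\text{and}\qquad
\widetilde\Theta\big(T^{\frac{2d+3\alpha}{2d+5\alpha}}\big)
\]
for Lipschitz and twice-smooth price values. Their policy locates demand quantiles and relies on a quadratic loss from inventory errors. These steps need density bounds, which exclude discrete noise. The exponent never falls below $(2d+3)/(2d+5)$, however smooth demand may be, and a polylogarithmic gap separates the two bounds. We therefore ask:

\emph{What is the exact order of the minimax regret at every level of smoothness, and can it be attained without a noise density?}

Our answer has three parts.

\begin{enumerate}
\item \textbf{Calibration without a density.} We correct the sales signal by the mean of the lowest $\rho$-fraction of demand. This quantity is the value of a concave maximization, so it can be learned even when the quantile attaining it cannot. The extra stock needed to observe it costs no more than a constant times the optimization error.

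\item \textbf{Higher-order learning without a logarithmic loss.} We fit local polynomials to batches of sales at adaptively chosen points. A standard volume argument allows logarithmically many batches per cell and accuracy level. When cells borrow measurements from their neighbors, we show that the number of batches has an exponential tail across cells, for every sequence of points.

\item \textbf{Exact minimax rates.} We prove upper and lower bounds that match up to constants for all $\alpha,\beta>0$. On the two classes of \cite{han}, whose exponents cannot be lowered, this removes every logarithmic factor. The same bounds hold without density bounds, inventory margins or i.i.d.\ arrivals. For smoother demand the improvement is polynomial, and the exponent tends to $1/2$.
\end{enumerate}

\section{Related Work}

\paragraph{Censored inventory and joint pricing--inventory learning.}
Huh and Rusmevichientong \cite{huh} learn inventories from gradients that remain observable under censoring, and \cite{ding} adds features. Our probes use this idea. For joint decisions without contexts, \cite{ccs} uses spline approximation, and \cite{cwz} obtains regret $\widetilde O(\sqrt T)$ for concave rewards and $\widetilde O(T^{3/5})$ for twice-smooth rewards. Zhang, Wang and Luo \cite{zwl} obtain $\widetilde\Theta(T^{2/3})$ for pricing with adversarially supplied inventory and observable revenue. We borrow their device of sharing each sale among all lower demand thresholds. Here the thresholds are measured from an estimated, moving center.

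\paragraph{Contextual pricing and bandit learning.}
Slivkins \cite{slivkins} treats rewards that are Lipschitz in context and action. Local polynomials exploit higher smoothness in the action \cite{wang,liu} or, with finitely many actions, in the context \cite{hu}. Exact rates for noncontextual minimization of H\"older functions are the subject of \cite{paquier}. In all these models the objective is observed up to noise. Our accuracy layers follow Auer \cite{auer}, and our bases are barycentric spanners \cite{ak}. Allowing confidence intervals to fail at the critical scale, and bounding the expected size of the failure, comes from MOSS \cite{moss}; see \cite{hadiji} for continuous actions. For general linear contextual bandits a logarithmic factor is unavoidable \cite{li}. Our counting argument avoids it by using the geometry of polynomials, through the inequality of \cite{bg}. The observation that a sufficiently spread finite set controls a polynomial is due to Yomdin \cite{yomdin}.

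\paragraph{Contextual joint pricing and inventory learning.}
The closest work, and the best previous result we know for this model, is \cite{han}. From it we take the model, the profit identity \eqref{eq:profit}, the idea of cancelling unobserved mean demand with a visible location statistic, and the design of the hard instances. Han, Ding and Zhang \cite{hdz} assume a known finite basis for demand and obtain $\widetilde O(T^{2/3})$ regret without concavity. They also prove a noncontextual lower bound $\Omega(T^{(m+1)/(2m+1)})$ for $m$-times differentiable revenue. Our upper bound has this order when $d=0$. Their model allows inventory carryover, which neither \cite{han} nor this paper does.

\section{Problem Setup}

\paragraph{Decisions and feedback.}
Contexts lie in $\mathcal X=[0,1]^d$ with $d\ge0$. Prices lie in $\mathcal P=[p_{\min},p_{\max}]$ and inventories in $\mathcal Y=[y_{\min},\bar y]$, where $0<p_{\min}<p_{\max}$ and $0\le y_{\min}<\bar y$. Write $z=(x,p)\in\mathcal Z=\mathcal X\times\mathcal P$. In round $t\le T$ the seller sees $x_t$, selects $(p_t,y_t)$, and then observes only $O_t$, where
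\[
D_t=\lambda(x_t,p_t)+\xi_t,\qquad O_t=\min\{D_t,y_t\}.
\]
Unsold units are not carried over. Throughout, $T\ge2$.

\paragraph{Profit and learning objective.}
With known lost-sales and holding costs $b,h_c>0$, expected profit is
\[
Q_x(p,y)=\E\big[p\min\{D,y\}-b(D-y)^+-h_c(y-D)^+\mid x,p\big].
\]
Put $G_x(p)=\max_{y\in\mathcal Y}Q_x(p,y)$, $V_x=\max_pG_x(p)$, and
\[
\Reg_T=\E\sum_{t=1}^T\{V_{x_t}-Q_{x_t}(p_t,y_t)\}.
\]
We abbreviate $c_p=p+b+h_c$ and $\phi(p)=(p+b)/c_p$.

\paragraph{Demand structure and regularity.}
Fix $\alpha,\beta>0$. Let $s_1=\dots=s_d=\alpha$, $s_{d+1}=\beta$, $m_i=\lceil s_i\rceil-1$, and $\gamma=\sum_i1/s_i$. A function on $\mathcal Z$ belongs to $\mathcal H(L)$ if, along every line parallel to axis $i$, its derivatives of orders $0,\dots,m_i$ are bounded by $L$ and the last is $(s_i-m_i)$-H\"older with constant $L$. Mixed derivatives are not required.

\begin{assumption}[Demand process]\label{a:process}
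The context sequence is arbitrary, and may be deterministic or random. Given the whole sequence, the shocks are independent, and $\xi_t$ has a mean-zero distribution function $F_{x_t}$. Contexts and shocks are independent of the policy's random seed. Demand is nonnegative at every $z$, and $\lambda\in\mathcal H(L)$.
\end{assumption}

\begin{assumption}[Visibility]\label{a:visible}
For a known $\rho\in(0,\phi(p_{\min})]$, we have $\Pbb(D\le\bar y\mid z)\ge\rho$ for all $z$.
\end{assumption}

For $u\in(0,1)$, the \emph{tail mean} of a distribution $F$ is
\[
\TM_u(F)=\max_q\Big\{q-\frac1u\int_{-\infty}^qF(v)\,dv\Big\}.
\]
The objective is concave with right derivative $1-F(q)/u$, so $F^{-1}(u)=\inf\{q:F(q)\ge u\}$ is a maximizer. This is the variational formula for conditional value-at-risk \cite{ru}.

\begin{assumption}[Residual regime]\label{a:regime}
One of the following holds, and the seller knows which.

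\textbf{(R) Rough noise.} For all $x,x',v$,
\[
F_x(v)\le F_{x'}(v+\delta)+\delta,\qquad \delta=L\|x-x'\|^\alpha .
\]

\textbf{(S) Smooth heteroscedastic noise.} For both $u(p)\equiv\rho$ and $u(p)=\phi(p)$, the maps $z\mapsto F_x^{-1}(u(p))$ and $z\mapsto\TM_{u(p)}(F_x)$ belong to $\mathcal H(L)$. Also $\lambda(z)+F_x^{-1}(\phi(p))\in\mathcal Y$.
\end{assumption}

Regime (R) does not restrict the shape of $F_x$, and the critical quantile may be infeasible. For $\alpha\le1$ it is weaker than the corresponding condition in \cite{han}. For $\alpha>1$, chaining the inequality along a segment shows that it is the usual additive model with one arbitrary noise law. Regime (S) allows context-dependent noise in that range. An example is $\xi=\sigma(x)\xi_0$ with feasible critical quantiles, where $\sigma>0$ is $\alpha$-H\"older and $\xi_0$ has a smooth positive density around its critical quantiles.

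\section{Learning and Deciding with a Tail Mean}\label{s:alg}

TM-UCB uses $T,\alpha,\beta,\rho$, the regime, the costs and the action ranges. It does not need $L$. Its target accuracy is
\[
\eps=T^{-1/(\gamma+2)}.
\]
Constants $C,c>0$ depend only on $d,\alpha,\beta,\rho,L$, the costs and the ranges.

\subsection{Constructing a Calibrated Profit from Observable Data}

Let $\ell(z,y)=\E[(y-D)^+\mid z]$ be the expected leftover. Since $O=y-(y-D)^+$ and $(D-y)^+=D-O$,
\begin{equation}\label{eq:profit}
Q_x(p,y)=(p+b)y-c_p\,\ell(z,y)-b\lambda(z).
\end{equation}
Only the last term is hidden by censoring. Call the level $u\equiv\rho$ \emph{admissible} in both regimes, and $u=\phi$ admissible in regime (S). Define
\[
A^u_z(q)=q-\frac{\ell(z,q)}{u(p)},\qquad
f^u(z)=\max_qA^u_z(q)=\lambda(z)+\TM_{u(p)}(F_x),\qquad \mu=f^\rho .
\]
For any \emph{probe} $q\le y$, the observable score $q-(q-O)^+/u(p)$ has mean $A_z^u(q)$.

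\begin{lemma}[Calibration and its cost]\label{l:cal}
Let $H(z,y)=(p+b)y-c_p\ell(z,y)-b\mu(z)$. Then $H(z,y)-Q_x(p,y)$ depends only on $x$. Moreover, for all $y$ and $q$,
\[
H(z,y)-H(z,\max\{y,q\})\le c_p\{\mu(z)-A^\rho_z(q)\}.
\]
\end{lemma}

The seller can therefore maximize $H$ and raise the inventory to the probe whenever necessary.

\subsection{Estimating a Tail Mean with Contextual Information}\label{s:learner}

Fix an admissible level $u$, and write $f=f^u$ and $A=A^u$.

\begin{definition}[Cells and blocks]
Cut coordinate $i$ of $\mathcal Z$ into $2^{a_i}$ equal intervals, where $a_i=\lceil s_i^{-1}\log_2(1/\eps)\rceil$. The resulting $N$ boxes are the \emph{cells}. Let $J=\min_ia_i\ge1$. For a cell $B$ and $0\le j\le J$, the \emph{block} $B^j$ is the dyadic box with $2^j$ cells per side that contains $B$. For a cell $B'\subset B^J$, let $j(B,B')$ be the least $j$ with $B'\subset B^j$.
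\end{definition}

Since $N\le2^{d+1}\eps^{-\gamma}$, we have
\begin{equation}\label{eq:balance}
N/\eps\le CT\eps .
\end{equation}
Let $\Pi$ be the space of polynomials of degree at most $m_i$ in coordinate $i$, and let $M=\dim\Pi$. Write $\|\cdot\|_E$ for the supremum norm on $E$. By rescaling, there is $\Lambda_0\ge1$, depending only on $\Pi$, with $\|P\|_{B^{j+1}}\le\Lambda_0\|P\|_{B^j}$ for $P\in\Pi$. Set
\[
\bar s=\max_is_i,\qquad
\Lambda=\max\{2^{\bar s}\Lambda_0,\,2^{d+1},\,4M^2\},\qquad
w_k=2^{-3k/2}\eps^{-1/2}.
\]

\paragraph{Measurements.}
The learner keeps layers $k=0,1,\dots$. The rounds assigned to a given cell and layer $k$ form consecutive batches $r=1,2,\dots$ of size $n=r4^k$. Each round has a probe $q_t\le y_t$ and a score $Y_t=q_t-(q_t-O_t)^+/u(p_t)$. A completed batch produces $M+1$ \emph{measurements} $(\nu_l,\widehat\nu_l)$, where
\[
\nu_l(g)=\frac1n\sum_{t\in\text{batch}}\sigma_{l,t}\,g(z_t),\qquad
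\widehat\nu_l=\frac1n\sum_{t\in\text{batch}}\sigma_{l,t}\,Y_t,\qquad 0\le l\le M.
\]
Here $\sigma_{0,t}=1$. The other signs and the probes are specified below. For $P\in\Pi$, define the norm
\begin{equation}\label{eq:norm}
\mathsf N_{B,k}(P)=\max\Big\{\Lambda^{-J}\|P\|_{B^J},\ \max_\nu\Lambda^{-j(B,B_\nu)}|\nu(P)|\Big\}.
\end{equation}
The inner maximum runs over the layer-$k$ measurements completed so far whose cell $B_\nu$ lies in $B^J$. Let $\mathsf E_{B,k}(P)$ be the same expression with $\nu(P)-\widehat\nu$ in place of $\nu(P)$.

\paragraph{Intervals.}
Layer $k$ \emph{covers} $z\in B$ if
\[
|P(z)|\le2M^2\,\mathsf N_{B,k}(P)\qquad\text{for all }P\in\Pi .
\]
Taking $P=1$ shows that this requires a completed layer-$k$ batch in $B$ itself. Let $k_t(z)$ be the first layer that does not cover $z$ at the start of round $t$. If $k_t(z)=0$, put $[\underline f_t(z),\overline f_t(z)]=[0,\bar y]$. If $k_t(z)=k+1$, take $\widehat P\in\Pi$ minimizing $\mathsf E_{B,k}$, and let the two endpoints be $\widehat P(z)\mp w_k$, clipped to $[0,\bar y]$.

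\paragraph{Updates.}
Round $t$ is assigned to the cell $B\ni z_t$ and the layer $k=k_t(z_t)$. A batch \emph{opens} when it receives its first round. At that moment, choose $P_1,\dots,P_M$ in the unit ball of $\mathsf N_{B,k}$ with maximal absolute determinant. Throughout the batch, $\sigma_{l,t}=\operatorname{sgn}P_l(z_t)$ for $l\ge1$.

The batch also keeps a polynomial $R$, initially zero, in $\mathcal R_B=\{R\in\Pi:0\le R\le\bar y\text{ on }B\}$. The probe is $q_t=R(z_t)$, and after the sale
\begin{equation}\label{eq:ogd}
R\leftarrow\operatorname{proj}_{\mathcal R_B}\Big(R+n^{-1/2}\Big[1-\frac{\one\{O_t<q_t\}}{u(p_t)}\Big]\Psi_{z_t}\Big).
\end{equation}
The inner product is $\langle P,P'\rangle=|B|^{-1}\int_BPP'$, and $\Psi_z\in\Pi$ satisfies $\langle\Psi_z,P\rangle=P(z)$.

\begin{proposition}[Batch counting]\label{p:count}
Let $\kappa_{B,k}$ be the number of batches completed in cell $B$ and layer $k$. For every sequence $z_1,\dots,z_T$ and every $k$,
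\[
\sum_B(\kappa_{B,k}+1)^4\le CN .
\]
\end{proposition}

\begin{proposition}[Tail-mean learning]\label{p:learn}
Let $u$ be admissible, and let actions be chosen by any policy with $y_t\ge q_t$.
\begin{enumerate}
\item[(a)] There are random variables $\Delta_B\ge0$ with $\E\Delta_B\le C\eps$ such that
$\underline f_t(z)-\Delta_B\le f(z)\le\overline f_t(z)+\Delta_B$ for all $t$ and all $z\in B$.
\item[(b)] $\E\sum_t\big(|\overline f_t(z_t)-f(z_t)|+|\underline f_t(z_t)-f(z_t)|\big)\le CT\eps$.
\item[(c)] The probe errors $e_t=f(z_t)-A_{z_t}(q_t)\ge0$ satisfy $\E\sum_te_t\le CT\eps$.
\end{enumerate}
\end{proposition}

\subsection{Maximizing the Calibrated Profit}\label{s:index}

Both regimes run the learner at level $\rho$, which supplies $\underline\mu_t$, $\overline\mu_t$ and a probe $q^\rho_t$. Let $\Gamma_p\subset\mathcal P$ and $\Gamma_y\subset\mathcal Y$ be uniform grids with $T+1$ points each. The policy selects a price $p_t$ and a provisional inventory $\widetilde y_t$, and then stocks
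\[
y_t=\max\{\widetilde y_t,q_t^\rho\}\in\mathcal Y .
\]

In regime (S), a second learner runs at level $\phi$. The price maximizes
\begin{equation}\label{eq:indexS}
U_t(z)=(p+b)\overline f{}^{\phi}_t(z)-b\underline\mu_t(z),\qquad z=(x_t,p),
\end{equation}
over $\Gamma_p$, and $\widetilde y_t=\max\{y_{\min},q_t^\phi\}$.

In regime (R), $f^\phi$ need not be smooth, so we estimate the law of $D-\mu(z)$ instead. Each cell $B$ keeps a list for every threshold $v\in[-\bar y,\bar y]$. A round with $z_t\in B$ appends
\begin{equation}\label{eq:record}
I_t(v)=\one\{O_t<\underline\mu_t(z_t)+v\}
\quad\text{to each list with}\quad v\le v_t:=\widetilde y_t-\overline\mu_t(z_t).
\end{equation}
The lists are piecewise constant in $v$, so finitely many need storing. Each is split into consecutive groups of sizes $4^k$, $k\ge0$. If group $k$ is the last one completed before round $t$, let $\underline\Phi_{B,t}(v)$ be its average minus $w_k$. For an empty list, put $\underline\Phi_{B,t}(v)=0$. For $z\in B$, define
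\begin{equation}\label{eq:indexR}
\underline\ell_t(z,y)=\int_{-\bar y}^{y-\overline\mu_t(z)}\underline\Phi_{B,t}(v)\,dv,\qquad
U_t(z,y)=(p+b)y-c_p\underline\ell_t(z,y)-b\underline\mu_t(z).
\end{equation}
The pair $(p_t,\widetilde y_t)$ maximizes $U_t((x_t,p),y)$ over $\Gamma_p\times\Gamma_y$. Appendix~\ref{app:alg} lists the steps in order.

\section{Main Results}

Let $\mathfrak I_{\rm R}(\alpha,\beta,L)$ and $\mathfrak I_{\rm S}(\alpha,\beta,L)$ be the classes defined by Assumptions \ref{a:process}--\ref{a:regime} in the two regimes.

\begin{theorem}[Upper bound at every smoothness]\label{t:upper}
For all $d\ge0$, $\alpha,\beta,L>0$ and $T\ge2$, and for $\mathfrak I$ equal to either class, TM-UCB satisfies
\[
\sup_{\mathcal I\in\mathfrak I}\Reg_T\le C\,T^{\frac{\gamma+1}{\gamma+2}},\qquad\gamma=\frac d\alpha+\frac1\beta .
\]
\end{theorem}

\begin{remark}
The bound has the form $C(T\eps+N/\eps)$, in which the first term is approximation error and the second is the cost of learning. In regime (R), two-point noise can give $G_x$ a kink even when $\lambda$ is analytic. The rate is nevertheless governed by the smoothness of $\lambda$.
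\end{remark}

\begin{theorem}[Matching lower bound]\label{t:lower}
Fix any $d,\alpha,\beta,\rho$, costs and action ranges. There are $L_0,c>0$ such that, for $L\ge L_0$ and $T\ge2$, every policy has
\[
\Reg_T\ge c\,T^{\frac{\gamma+1}{\gamma+2}}
\]
on some instance of $\mathfrak I_{\rm R}(\alpha,\beta,L)\cap\mathfrak I_{\rm S}(\alpha,\beta,L)$. This holds even with i.i.d.\ contexts and a known, bounded noise density.
\end{theorem}

\begin{remark}
Assumption~\ref{a:visible} cannot be dropped. With zero noise, the curves $\lambda=2\bar y$ and $\lambda=2\bar y(1+p/b)$ both produce a stockout in every round. Their values $G_x$ have slopes $\bar y$ and $-\bar y$, so every policy has linear regret on one of them.
\end{remark}

\begin{corollary}[Exact rates on the classes of \cite{han}]\label{c:han}
For $0<\alpha\le1$, the Lipschitz and twice-smooth classes of \cite{han} are contained in $\mathfrak I_{\rm R}(\alpha,1,L)$ and $\mathfrak I_{\rm R}(\alpha,2,L)$, respectively, for some $L$. On them TM-UCB has regret at most
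\[
C\,T^{\frac{d+2\alpha}{d+3\alpha}}\qquad\text{and}\qquad C\,T^{\frac{2d+3\alpha}{2d+5\alpha}} .
\]
These bounds are minimax up to constants whenever the numerical bounds defining the classes admit the instances of Theorem~\ref{t:lower}.
\end{corollary}

\paragraph{Interpreting the exponents.}
At accuracy $\eps$, demand is described by about $\eps^{-\gamma}$ polynomial pieces. Each needs about $\eps^{-2}$ observations, and the horizon is exhausted when $T=\eps^{-\gamma-2}$. For $d=2$ and $\alpha=\beta=3$, the regret is of order $T^{2/3}$, whereas the best bound in \cite{han} is $\widetilde O(T^{7/9})$. For $d=0$, the rate is $T^{(\beta+1)/(2\beta+1)}$. This is also the exponent for pricing with uncensored demand \cite{wang}.

\section{Conclusion}

We determined, up to constants, the minimax regret of contextual pricing and stocking from censored sales for all H\"older exponents. Tail means remove the need for a noise density, and sharing measurements between cells removes the logarithmic cost of polynomial fitting.

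The smoothness exponents must be known, contexts may not react to the seller's actions, and inventory is not carried over. For $\alpha>1$, noise that is both context dependent and too irregular for regime (S) is not covered. We have not optimized constants or running time, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{moss} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR} 3, 2002.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{bg} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7, 1973.
\bibitem{ccs} B. Chen, X. Chao and C. Shi. Nonparametric learning algorithms for joint pricing and inventory control with lost sales and censored demand. \emph{Math. Oper. Res.} 46, 2021.
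\bibitem{cwz} B. Chen, Y. Wang and Y. Zhou. Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. \emph{Management Sci.} 70, 2024.
\bibitem{ding} J. Ding, W. T. Huh and Y. Rong. Feature-based inventory control with censored demand. \emph{M\&SOM} 26, 2024.
\bibitem{hadiji} H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{hdz} Z. Han, Z. Ding and J. Zhang. Learning to price and stock under contextual and censored demand. arXiv:2609.06083, 2026.
\bibitem{han} Z. Han, J. Liang, R. Lin, Z. Ding and J. Zhang. Nonparametric contextual pricing and inventory learning under censored demand. arXiv:2608.30944, 2026.
\bibitem{hu} Y. Hu, N. Kallus and X. Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. \emph{Oper. Res.} 70, 2022.
\bibitem{huh} W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. \emph{Math. Oper. Res.} 34, 2009.
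\bibitem{li} Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem{liu} Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: Generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem{paquier} T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
\bibitem{ru} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\bibitem{slivkins} A. Slivkins. Contextual bandits with similarity information. \emph{JMLR} 15, 2014.
\bibitem{wang} Y. Wang, B. Chen and D. Simchi-Levi. Multimodal dynamic pricing. \emph{Management Sci.} 67, 2021.
\bibitem{yomdin} Y. Yomdin. Remez-type inequality for discrete sets. \emph{Israel J. Math.} 186, 2011.
\bibitem{zwl} M. Zhang, Y. Wang and H. Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.
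\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof Roadmap and Common Notation}

Appendix~\ref{app:cal} proves the calibration and approximation results. Appendix~\ref{app:count} proves Propositions \ref{p:count} and \ref{p:learn}. Appendix~\ref{app:upper} converts them into regret bounds, and Appendix~\ref{app:lower} proves the lower bound.

For the upper bound we condition on the context sequence and treat it as deterministic. Martingales refer to the filtration generated by the shocks. The action, probe, batch and signs of round $t$ are then predictable. We use four standard facts.

\begin{enumerate}
\item[(F1)] \emph{Moments.} Let $\zeta_t$ be martingale differences bounded by $C$, and let $\sigma_t\in\{0,\pm1\}$ be predictable with $\sum_t|\sigma_t|\le n$. Then $\E|\sum_t\sigma_t\zeta_t|^6\le C'n^3$. Indeed, Hoeffding's lemma gives $\E\exp(\theta\sum_t\sigma_t\zeta_t)\le\exp(C^2\theta^2n/2)$ for all real $\theta$.

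\item[(F2)] \emph{Online gradient ascent} \cite{zink}. Consider a compact convex set of diameter $D_0$ and concave functions whose chosen supergradients have norm at most $G_0$. After $n'$ steps of size $\eta$, projected gradient ascent has regret at most $D_0^2/(2\eta)+\eta G_0^2n'/2$ against every fixed point.

\item[(F3)] \emph{Remez inequality} \cite{bg}. If $K\subset\mathbb R^n$ is a convex body, $E\subset K$ has positive measure, and $P$ has total degree at most $m$, then $\|P\|_K\le(4n|K|/|E|)^m\|P\|_E$.

\item[(F4)] \emph{Brunn's theorem.} Among parallel hyperplane sections of an origin-symmetric convex body, the central one has the largest volume.
\end{enumerate}

\section{Algorithm Listing}\label{app:alg}

In round $t$, TM-UCB performs the following steps. Ties are broken by fixed measurable rules.
\begin{enumerate}
\item Observe $x_t$ and compute the intervals of Section~\ref{s:learner} at $(x_t,p)$ for $p\in\Gamma_p$.
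\item In regime (R), choose $(p_t,\widetilde y_t)$ by \eqref{eq:indexR}. In regime (S), choose $p_t$ by \eqref{eq:indexS}.
\item In each learner, assign the round to layer $k_t(z_t)$, open a batch if necessary, and read the probe. In regime (S), set $\widetilde y_t=\max\{y_{\min},q_t^\phi\}$.
\item Post $p_t$, stock $y_t=\max\{\widetilde y_t,q_t^\rho\}$, and observe $O_t$.
\item In each learner, store the score, apply \eqref{eq:ogd}, and form the measurements if the batch is full. In regime (R), append the records \eqref{eq:record}.
\end{enumerate}

\section{Proofs for the Calibration and Approximation Results}\label{app:cal}

\begin{proof}[Proof of Lemma~\ref{l:cal}]
By \eqref{eq:profit}, $H(z,y)-Q_x(p,y)=-b\,\TM_\rho(F_x)$. The inequality is trivial for $q\le y$. For $q>y$, write $F^D_z(v)=\Pbb(D\le v\mid z)$. Since $\phi(p)\ge\rho$,
\[
H(z,y)-H(z,q)=c_p\int_y^q(F_z^D-\phi(p))\le c_p\int_y^q(F^D_z-\rho)=c_p\rho\{A_z^\rho(y)-A_z^\rho(q)\}.
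\]
Now use $A_z^\rho(y)\le\mu(z)$ and $\rho\le1$.
\end{proof}

\begin{lemma}[Polynomial approximation]\label{l:approx}
For $g\in\mathcal H(C)$ and each cell $B$, there is $P_B\in\Pi$ with $\|g-P_B\|_{B^j}\le C'\Lambda^j\eps$ for all $0\le j\le J$. Also $\Lambda^{-J}\le\eps$.
\end{lemma}

\begin{proof}
On $B^j$, let $\mathsf I_i$ be Lagrange interpolation in coordinate $i$ at $m_i+1$ nodes in fixed relative positions. It is bounded in the supremum norm and reproduces Taylor polynomials of degree $m_i$. Hence
\[
\|g-\mathsf I_ig\|_{B^j}\le C2^{(j-a_i)s_i}\le C2^{j\bar s}\eps .
\]
The polynomial $P^j=\mathsf I_1\cdots\mathsf I_{d+1}g\in\Pi$ satisfies $g-P^j=\sum_i\mathsf I_1\cdots\mathsf I_{i-1}(g-\mathsf I_ig)$, so $\|g-P^j\|_{B^j}\le C2^{j\bar s}\eps$. Take $P_B=P^0$. Then
\[
\|g-P_B\|_{B^j}\le\|g-P^j\|_{B^j}+\Lambda_0^j\|P^j-P^0\|_B\le C(2^{\bar s}\Lambda_0)^j\eps .
\]
Finally, $J=a_i$ for some $i$, so $\Lambda^{-J}\le2^{-s_ia_i}\le\eps$.
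\end{proof}

\begin{lemma}[Regularity of tail means]\label{l:reg}
If $u$ is admissible, then $0\le f^u\le\bar y$ and $f^u\in\mathcal H(C)$. Each cell $B$ has a polynomial $R_B\in\mathcal R_B$ with
\[
f^u(z)-A^u_z(R_B(z))\le C\eps\qquad(z\in B).
\]
\end{lemma}

\begin{proof}
The maximizer $q^u(z)=\lambda(z)+F_x^{-1}(u(p))$ of $A_z^u$ lies in $[0,\bar y]$ by the assumptions. Thus $0=A_z^u(0)\le f^u(z)\le q^u(z)\le\bar y$.

We next find $g\in\mathcal H(C)$ with values in $[0,\bar y]$ and $f^u(z)-A_z^u(g(z))\le C\eps$ on $B$. In regime (S), or when $F_x$ does not depend on $x$, both $f^u$ and $q^u$ belong to $\mathcal H(C)$, and we take $g=q^u$.

The remaining case is regime (R) with $\alpha\le1$. For $z=(x,p)$ and $z'=(x',p)$, we have $F^D_z(v)\le F^D_{z'}(v+\delta)+\delta$ with $\delta=C\|x-x'\|^\alpha$. Integrating over $[0,q]$ and exchanging $z,z'$ gives
\[
|A_z^\rho(q)-A_{z'}^\rho(q)|\le(1+\bar y)\delta/\rho\qquad(0\le q\le\bar y).
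\]
Maximizing over $q$ shows that $\mu$ is $\alpha$-H\"older in $x$. As a function of $p$ it differs from $\lambda$ by a constant, so $\mu\in\mathcal H(C)$. The same display shows that $g(x,p)=q^\rho(x_B,p)$ works, where $x_B$ is any context of $B$.

Lemma~\ref{l:approx} gives $P\in\Pi$ with $\|g-P\|_B\le\delta_0=C\eps$. The polynomial $R_B=\bar y(P+\delta_0)/(\bar y+2\delta_0)$ lies in $\mathcal R_B$ and is within $2\delta_0$ of $g$ on $B$. Since $A_z^u$ is $\rho^{-1}$-Lipschitz, the claim follows.
\end{proof}

\section{Proofs for Counting and Concentration}\label{app:count}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Fix $k$ and omit it from the notation. The norm $\mathsf N_B$ can only increase with time. A measurement made in $B^j$ satisfies $|\nu(P)|\le\|P\|_{B^j}\le\Lambda^j\|P\|_B$. Hence, at all times,
\begin{equation}\label{eq:sandwich}
\Lambda^{-J}\|P\|_B\le\mathsf N_B(P)\le\|P\|_B .
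\end{equation}

\emph{Step 1: each batch of $B$ at least halves the volume of the unit ball.}
Let $\mathcal K$ be the unit ball of $\mathsf N_B$ when the batch opens. By Cramer's rule and maximality of the determinant, every $P\in\mathcal K$ is a combination of $P_1,\dots,P_M$ with coefficients in $[-1,1]$.

Each point $z_t$ of the batch is uncovered when it arrives. The norm at that time is at least the norm at opening, so some $P\in\mathcal K$ has $|P(z_t)|>2M^2$. Therefore $\sum_{l=1}^M|P_l(z_t)|>2M^2$. Averaging over the batch gives $\sum_{l=1}^M\nu_l(P_l)>2M^2$, so $\nu_l(P_l)>2M$ for some $l$.

Choose linear coordinates on $\Pi$ with $\nu_l$ as the first. Let $S$ be the volume of the section $\mathcal K\cap\{\nu_l=0\}$, with $S=1$ if $M=1$. The body $\mathcal K$ contains the two cones over this section with apexes $\pm P_l$, so $|\mathcal K|\ge2S\nu_l(P_l)/M>4S$. After completion, the unit ball lies in $\mathcal K\cap\{|\nu_l|\le1\}$, which has volume at most $2S$ by (F4).

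By \eqref{eq:sandwich}, the unit ball always contains $\{\|P\|_B\le1\}$. Consequently, once $\mathsf N_B\ge\theta\|\cdot\|_B$, at most $M\log_2(1/\theta)$ batches opened from then on can be completed in $B$. In particular,
\begin{equation}\label{eq:crude}
\kappa_B\le MJ\log_2\Lambda .
\end{equation}

\emph{Step 2: a small fraction of the cells controls a block.}
Call a cell \emph{occupied} once it has completed a batch. Fix $j\le J$ and put $m=\max\{1,\sum_im_i\}$. Rescale $B^j$ to the unit cube. By equivalence of norms on $\Pi$, the oscillation of $P$ on any cell of $B^j$ is at most $C_12^{-j}\|P\|_{B^j}$. Define
\[
\pi_j=4(d+1)\big((C_1+1)2^{-j}\big)^{1/m}.
\]
Suppose that at least a fraction $\pi_j$ of the cells of $B^j$ are occupied. Apply (F3) to their union. For every $P\in\Pi$, some occupied cell $B'\subset B^j$ has $\|P\|_{B'}\ge(C_1+1)2^{-j}\|P\|_{B^j}$. By the oscillation bound, the unsigned measurement of a batch in $B'$ has $|\nu_0(P)|\ge2^{-j}\|P\|_{B^j}$. Thus
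\begin{equation}\label{eq:warm}
\mathsf N_B(P)\ge(2\Lambda)^{-j}\|P\|_B\qquad(P\in\Pi).
\end{equation}

\emph{Step 3: few cells are occupied before their block is controlled.}
Call $B$ \emph{$j$-early} if it becomes occupied and, immediately afterwards, the occupied fraction of $B^j$ is still below $\pi_j$. Cells become occupied one at a time, so at most $\pi_jN$ cells are $j$-early. Any other cell either completes no batch or satisfies \eqref{eq:warm} after its first one. By Step 1, it has $\kappa_B\le1+Mj\log_2(2\Lambda)$. Hence
\[
\#\{B:\kappa_B>1+Mj\log_2(2\Lambda)\}\le C2^{-j/m}N .
\]
For $j>J$ the left side is zero by \eqref{eq:crude}. Summing this tail bound against $C(j+1)^4$ proves the proposition.
\end{proof}

The next lemma replaces a union bound over cells and rounds.

\begin{lemma}[Summation over layers]\label{l:scales}
Let $Z_k\ge0$ satisfy $\E Z_k^6\le C$ for all $k\ge0$, and put $X_k=(2^{-k}Z_k+w_k-2\eps)^+$. There are deterministic $\theta_k$, depending only on $k$ and $\eps$, such that
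\[
\E\sup_k(2^{-k}Z_k-w_k)^+\le C'\eps,\qquad
(\E X_k^2)^{1/2}\le C'\theta_k,\qquad
\sum_k4^k\theta_k\le C'/\eps .
\]
\end{lemma}

\begin{proof}
Let $\tau_k=2^{-k}/\eps$, so that $w_k=\eps\tau_k^{3/2}$. Since $(a-w)^+\le\min\{a,a^6/w^5\}$ for $a\ge0$ and $w>0$,
\[
\E(2^{-k}Z_k-w_k)^+\le C\eps\min\{\tau_k,\tau_k^{-3/2}\}.
\]
The sequence $\tau_k$ is geometric, so these bounds sum to at most $C\eps$. If $\tau_k\ge1$, then $X_k\le\eps\tau_k^{3/2}(Z_k+1)$. If $\tau_k<1$, then $X_k\le\eps(\tau_kZ_k-1)^+\le\eps\tau_k^3Z_k^3$. Take $\theta_k=\eps\min\{\tau_k^{3/2},\tau_k^3\}$. Then $4^k\theta_k=\eps^{-1}\min\{\tau_k^{-1/2},\tau_k\}$, which sums to at most $C/\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:learn}]
\emph{Step 1: one batch.}
Consider batch $r$ of layer $k$ in cell $B$. It has size $n=r4^k$ and receives $n'\le n$ rounds by time $T$. The function
\[
g_t(R)=R(z_t)-(R(z_t)-D_t)^+/u(p_t)
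\]
is concave and bounded on $\mathcal R_B$, with conditional mean $A_{z_t}(R(z_t))$. Because $y_t\ge q_t$, its value at the current iterate is $Y_t$, and \eqref{eq:ogd} is a supergradient step. The set $\mathcal R_B$ has diameter at most $\bar y$, and the norm of $\Psi_z$ is bounded by rescaling. By (F2),
\[
\sum_{t\in\text{batch}}\{g_t(R_B)-Y_t\}\le C\sqrt n .
\]
Together with Lemma~\ref{l:reg}, this gives
\begin{equation}\label{eq:batch}
\sum_{t\in\text{batch}}e_t\le C\eps n'+C\sqrt n+\sum_{t\in\text{batch}}\zeta_t ,
\end{equation}
where $\zeta_t=A_{z_t}(R_B(z_t))-A_{z_t}(q_t)-g_t(R_B)+Y_t$ is a bounded martingale difference. Define
\[
W_{B,k,r}=1+n^{-1/2}\Big(\Big|\sum_{t\in\text{batch}}\zeta_t\Big|+\sum_{l=0}^M\Big|\sum_{t\in\text{batch}}\sigma_{l,t}\{Y_t-A_{z_t}(q_t)\}\Big|\Big).
\]
This variable is defined whether or not the batch is opened or completed, and (F1) gives $\E W_{B,k,r}^6\le C$. Since $e_t\ge0$, we have $|\sum_t\sigma_{l,t}e_t|\le\sum_te_t$. Every measurement of a completed batch therefore satisfies
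\begin{equation}\label{eq:meas}
|\nu(f)-\widehat\nu|\le C\eps+C2^{-k}r^{-1/2}W_{B,k,r}.
\end{equation}

\emph{Step 2: the fitted polynomial.}
For a sufficiently large constant $C_2$, put
\[
Z_{B,k}=C_2\sup_{B'\subset B^J,\ r\ge1}\Lambda^{-j(B,B')}r^{-1/2}W_{B',k,r}.
\]
The block $B^j$ contains $2^{j(d+1)}$ cells, so
\[
\E Z_{B,k}^6\le C\sum_{j\ge0}2^{j(d+1)}\Lambda^{-6j}\sum_{r\ge1}r^{-3}\le C .
\]
Let $P_B$ approximate $f$ as in Lemma~\ref{l:approx}. That lemma gives $\Lambda^{-J}\|P_B\|_{B^J}\le C\eps$ and $\Lambda^{-j(B,B_\nu)}|\nu(P_B-f)|\le C\eps$. With \eqref{eq:meas}, at all times,
\[
\mathsf E_{B,k}(P_B)\le C\eps+2^{-k}Z_{B,k}/(4M^2).
\]
The triangle inequality and minimality of $\widehat P$ give $\mathsf N_{B,k}(\widehat P-P_B)\le2\mathsf E_{B,k}(P_B)$. Whenever layer $k$ covers $z\in B$, it follows that
\begin{equation}\label{eq:point}
|\widehat P(z)-f(z)|\le C\eps+2^{-k}Z_{B,k}.
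\end{equation}

\emph{Step 3: part (a).}
Take $\Delta_B=C\eps+\sup_k(2^{-k}Z_{B,k}-w_k)^+$. The inequalities follow from \eqref{eq:point} and $0\le f\le\bar y$. Lemma~\ref{l:scales} bounds the expectation.

\emph{Step 4: part (b).}
The number of rounds assigned to $(B,k)$ is $n_{B,k}\le4^k(\kappa_{B,k}+1)^2$. By Proposition~\ref{p:count}, on every sample path,
\[
\sum_Bn_{B,0}\le CN,\qquad\sum_Bn_{B,k}^2\le C16^kN .
\]
Layer $0$ thus contributes at most $CN$. In a round assigned to $(B,k+1)$, \eqref{eq:point} bounds the error of each endpoint by $C\eps+X_{B,k}$, where $X_{B,k}=(2^{-k}Z_{B,k}+w_k-2\eps)^+$. By Cauchy--Schwarz, Jensen's inequality and Lemma~\ref{l:scales},
\[
\E\sum_k\sum_Bn_{B,k+1}X_{B,k}\le C\sum_k4^k\sqrt N\Big(\sum_B\E X_{B,k}^2\Big)^{1/2}\le CN\sum_k4^k\theta_k\le CN/\eps .
\]
Now apply \eqref{eq:balance}.

\emph{Step 5: part (c).}
Sum \eqref{eq:batch} over all opened batches. Each round belongs to exactly one batch and $\E\sum_{t\le T}\zeta_t=0$. It therefore suffices to bound the sum of $\sqrt n$ over opened batches.

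Layer $k$ contributes at most $2^k\sum_B(\kappa_{B,k}+1)^2\le C2^kN$. The layers with $2^k\le1/\eps$ thus contribute at most $CN/\eps$.

In the other layers, $k\ge1$ and $\sqrt n\le\eps n$. If $r\ge2$, an opened batch $(k,r)$ is at most twice as large as the completed batch $(k,r-1)$ of the same cell. An opened batch $(k,1)$ is four times as large as batch $(k-1,1)$ of that cell. The latter is complete, because layer $k-1$ covered a point of the cell. Completed batches have total size at most $T$, so these opened batches have total size at most $6T$. They contribute at most $6T\eps$.
\end{proof}

\section{Complete Proofs of the Upper Bounds}\label{app:upper}

\begin{lemma}[Leftover estimates]\label{l:left}
In regime (R), TM-UCB satisfies the following.
\begin{enumerate}
\item[(a)] For every fixed $t$, $z$ and $y\in\mathcal Y$, $\ \E\{\underline\ell_t(z,y)-\ell(z,y)\}^+\le C\eps$.
\item[(b)] $\E\sum_t\{\ell(z_t,\widetilde y_t)-\underline\ell_t(z_t,\widetilde y_t)\}\le CT\eps$.
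\end{enumerate}
\end{lemma}

\begin{proof}
The law of $D-\mu(z)=\xi-\TM_\rho(F_x)$ does not depend on the price. Put $\Phi_x(v)=\Pbb(D-\mu(z)<v\mid z)$. It vanishes for $v\le-\bar y$, so
\[
\ell(z,y)=\int_{-\bar y}^{y-\mu(z)}\Phi_x(v)\,dv .
\]
The function $\TM_\rho(F_x)=\mu-\lambda$ varies by at most $C\eps$ within a cell. This follows from Lemma~\ref{l:reg} if $\alpha\le1$, and the function is constant if $\alpha>1$. For contexts $x,x'$ of the same cell, condition (R) therefore gives
\begin{equation}\label{eq:levy}
\Phi_x(v)\le\Phi_{x'}(v+\delta)+\delta,\qquad\delta=C\eps .
\end{equation}
Hence $|\Phi_x(v)-\Phi_{x'}(v)|\le\Phi_{x'}(v+\delta)-\Phi_{x'}(v-\delta)+\delta$. Shifting a distribution function by $a$ changes it by $|a|$ in $L^1$, so
\begin{equation}\label{eq:L1}
\int_{-\bar y}^{\bar y}|\Phi_x(v+a)-\Phi_{x'}(v)|\,dv\le|a|+C\eps .
\end{equation}

If $v\le v_t$, then $\underline\mu_t(z_t)+v\le\widetilde y_t\le y_t$. Censoring therefore does not affect the record $I_t(v)$, whose conditional mean is
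\[
\bar I_t(v)=\Phi_{x_t}\big(v+\underline\mu_t(z_t)-\mu(z_t)\big).
\]
For the list $(B,v)$, define
\[
Z'_{B,k}(v)=2^{-k}\Big|\sum_{t\in\text{group }k}\{I_t(v)-\bar I_t(v)\}\Big| .
\]
Group membership is predictable, so (F1) gives $\E Z'_{B,k}(v)^6\le C$. The average of a completed group differs from the average of its conditional means by $2^{-k}Z'_{B,k}(v)$.

\emph{Part (a).}
Let $z=(x,p)\in B$ and $\Delta'_B(v)=\sup_k(2^{-k}Z'_{B,k}(v)-w_k)^+$. By Proposition~\ref{p:learn}(a) and \eqref{eq:levy}, every record in the list $(B,v)$ has conditional mean at most $\Phi_x(v+\Delta_B+\delta)+\delta$. Thus
\[
\underline\Phi_{B,t}(v)\le\Phi_x(v+\Delta_B+\delta)+\delta+\Delta_B'(v),
\]
which also holds for an empty list. The upper limit $y-\overline\mu_t(z)$ in \eqref{eq:indexR} lies in $[-\bar y,\bar y]$ and is at most $y-\mu(z)+\Delta_B$. Integrating gives
\[
\underline\ell_t(z,y)\le\ell(z,y)+2\Delta_B+C\eps+\int_{-\bar y}^{\bar y}\Delta'_B(v)\,dv .
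\]
Lemma~\ref{l:scales} and Fubini's theorem prove (a).

\emph{Part (b).}
Fix a context $x_B$ in each cell and write $\Phi_B=\Phi_{x_B}$. If $z_t\in B$, then \eqref{eq:L1} gives
\begin{equation}\label{eq:over}
\ell(z_t,\widetilde y_t)-\underline\ell_t(z_t,\widetilde y_t)
\le|\overline\mu_t(z_t)-\mu(z_t)|+C\eps+\int_{-\bar y}^{v_t}\{\Phi_B(v)-\underline\Phi_{B,t}(v)\}\,dv .
\end{equation}
For fixed $(B,v)$, the rounds that contribute to the last integral are exactly those in the list $(B,v)$. The first contributes at most $1$. Each of the at most $4^{k+1}$ rounds in group $k+1$ contributes at most
\[
4^{-k}\sum_{t\in\text{group }k}|\Phi_B(v)-\bar I_t(v)|+2\eps+X'_{B,k}(v),
\]
where $X'_{B,k}(v)=(2^{-k}Z'_{B,k}(v)+w_k-2\eps)^+$. The whole list therefore contributes at most
\[
1+\sum_{t:z_t\in B}\big(4|\Phi_B(v)-\bar I_t(v)|+2\eps\big)+\sum_k4^{k+1}X'_{B,k}(v).
\]
The last sum has expectation at most $C/\eps$ by Lemma~\ref{l:scales}. Integrate over $v\in[-\bar y,\bar y]$, apply \eqref{eq:L1}, and sum over cells. The integrals in \eqref{eq:over} have total expectation at most
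\[
CN/\eps+CT\eps+4\,\E\sum_t|\underline\mu_t(z_t)-\mu(z_t)| .
\]
Proposition~\ref{p:learn}(b) and \eqref{eq:balance} complete the proof.
\end{proof}

\begin{proof}[Complete proof of Theorem~\ref{t:upper}]
Let $(p_t^*,y_t^*)$ maximize $Q_{x_t}$ over $\Gamma_p\times\Gamma_y$, and put $z_t^*=(x_t,p_t^*)$. These points are deterministic given the contexts. The leftover $\ell$ is at most $\bar y$ and is $1$-Lipschitz in $y$ and in $\lambda$. By \eqref{eq:profit}, the grid loses at most $CT^{-\min\{\beta,1\}}\le C\eps$ per round.

In regime (S), write $U_t(z,y)=U_t(z)$. In both regimes $U_t(z_t^*,y_t^*)\le U_t(z_t,\widetilde y_t)$, so Lemma~\ref{l:cal} gives
\begin{equation}\label{eq:decomp}
\begin{aligned}
V_{x_t}-Q_{x_t}(p_t,y_t)\le{}&C\eps+Ce_t^\rho+\{H(z_t^*,y_t^*)-U_t(z_t^*,y_t^*)\}\\
&+\{U_t(z_t,\widetilde y_t)-H(z_t,\widetilde y_t)\}.
\end{aligned}
\end{equation}
The inventory $y_t$ is at least every probe in use, so Proposition~\ref{p:learn} applies to each learner. Part (c) bounds $\E\sum_te_t^\rho$ by $CT\eps$.

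In regime (R),
\[
H-U_t=c_p(\underline\ell_t-\ell)+b(\underline\mu_t-\mu).
\]
The first bracket in \eqref{eq:decomp} has expectation at most $C\eps$, by Lemma~\ref{l:left}(a) and Proposition~\ref{p:learn}(a). The second has total expectation at most $CT\eps$, by part (b) of the same two results.

In regime (S), $H(z,y)=(p+b)A_z^\phi(y)-b\mu(z)$ and $A^\phi_z\le f^\phi(z)$. Proposition~\ref{p:learn}(a) for the two learners bounds the expectation of the first bracket by $C\eps$. The concave function $A^\phi_{z_t}$ has a maximizer in $\mathcal Y$, so $A_{z_t}^\phi(\widetilde y_t)\ge A_{z_t}^\phi(q_t^\phi)$. The second bracket is thus at most
\[
C\big(|\overline f{}^\phi_t(z_t)-f^\phi(z_t)|+e_t^\phi+|\underline\mu_t(z_t)-\mu(z_t)|\big).
\]
Parts (b) and (c) bound its total expectation by $CT\eps$.

In both regimes, $\Reg_T\le CT\eps=CT^{(\gamma+1)/(\gamma+2)}$, uniformly over context sequences.
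\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:han}]
In \cite{han}, context--shock pairs are i.i.d., shocks are bounded with mean zero, and demand is nonnegative. The function $\lambda$ is bounded, $\alpha$-H\"older in $x$ and Lipschitz in $p$, and $\|F_x-F_{x'}\|_\infty\le L_F\|x-x'\|^\alpha$. The demand quantiles at levels $\rho<\phi(p_{\min})$ and $\phi(p)$ are feasible. These conditions imply Assumptions \ref{a:process}, \ref{a:visible} and \ref{a:regime}(R) with $\beta=1$.

Their twice-smooth class also has $|G_x''|\le C$. Put $v_p=F_x^{-1}(\phi(p))$. Their density is uniformly bounded below on a fixed neighborhood of each $v_p$, so $p\mapsto v_p$ is uniformly Lipschitz. By \eqref{eq:profit},
\[
G_x(p)=p\lambda(x,p)+C_x(p),\qquad C_x(p)=\max_v\{(p+b)v-c_p\E(v-\xi)^+\}.
\]
The function $C_x$ is convex, and $\E\min\{v_p,\xi\}$ is a subgradient at $p$. This subgradient is bounded and Lipschitz, so it is the derivative. Hence $\lambda(x,p)=(G_x(p)-C_x(p))/p$ has a bounded Lipschitz derivative in $p$, which is the case $\beta=2$.

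Theorem~\ref{t:upper} gives the upper bounds. For $\alpha\le1$ and $\beta\in\{1,2\}$, the instances below satisfy the assumptions of \cite{han} with constants independent of $T$, which gives the lower bounds.
\end{proof}

\section{Complete Proof of the Lower Bound}\label{app:lower}

We extend the flat-baseline construction of \cite{han} to all exponents and all action ranges.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{Baseline.}
Let $\lambda_c$ be the midpoint of $\mathcal Y$ and $a=(\bar y-y_{\min})/8$. At every context, let the noise law $F$ have density $a^{-1}\cos^2(\pi v/(2a))$ on $[-a,a]$. Its quantile function is $C^\infty$ on $(0,1)$. If $|\lambda-\lambda_c|\le2a$, demand lies in $[y_{\min}+a,\bar y-a]$ and
\[
G_x(p)=p\lambda(x,p)+(p+b)\TM_{\phi(p)}(F).
\]
Let $g(p)$ be this function for $\lambda\equiv\lambda_c$, let $g^*=\max g$, and put $\tau=ap_{\min}$. Choose a smooth $\chi$ with $0\le\chi'\le1$ that is the identity below $g^*-\tau$ and constant above $g^*-\tau/2$. Define
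\[
\lambda_0(p)=\lambda_c+\frac{\chi(g(p))-g(p)}p .
\]
Then $\lambda_0$ is smooth and $|\lambda_0-\lambda_c|\le a$. Its value $\chi\circ g$ is maximal throughout a nondegenerate interval $\mathcal P_0$.

\emph{Perturbations.}
Let $n_x=\lceil\eps^{-1/\alpha}\rceil$. Split $\mathcal X$ into $K_x=n_x^d$ equal cubes with centers $x^j$, and draw contexts independently and uniformly from these centers. Split $\mathcal P_0$ into $K=\lceil8\eps^{-1/\beta}\rceil$ equal intervals $\mathcal P_k$ with midpoints $p^k$. Fix a smooth $\vartheta$ supported in $(-1/2,1/2)$ with $0\le\vartheta\le1=\vartheta(0)$. Set
\[
\psi_j(x)=\prod_{i=1}^d\vartheta\big(n_x(x_i-x_i^j)\big),\qquad
\varphi_k(p)=\vartheta\big(K(p-p^k)/|\mathcal P_0|\big),\qquad\varphi_0=0 .
\]
Let $\eta=c_0\eps$, where $c_0\le\min\{1,\tau\}$ is a small constant. For $\omega\in\{0,\dots,K\}^{K_x}$, put
\[
\lambda_\omega(x,p)=\lambda_0(p)+\frac\eta p\sum_j\psi_j(x)\varphi_{\omega_j}(p).
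\]
Then $|\lambda_\omega-\lambda_c|\le2a$. The $l$-th price derivative of the perturbation is at most $C\eta K^l$ for $l\le m_{d+1}+1$. For $l=m_{d+1}$, its increments are therefore at most
\[
C\eta K^l\min\{1,K|p-p'|\}\le C\eta K^\beta|p-p'|^{\beta-l},
\]
and $\eta K^\beta\le C$. The same argument applies to each context coordinate, since $\eta n_x^\alpha\le C$ and the $\psi_j$ have disjoint supports. All instances thus belong to both classes for a fixed $L_0$. If $\omega_j=k\ge1$, every price outside $\mathcal P_k$ loses at least $\eta$ at context $x^j$.

\emph{Information.}
The square root of the noise density is Lipschitz and compactly supported. Hence two demand laws whose locations differ by at most $\eta/p_{\min}$ have Hellinger affinity $\int\sqrt{dP\,dP'}\ge1-C_3\eta^2$. Censoring cannot decrease affinity. Take $c_0$ small enough that $C_3\eta^2\le1$.

Fix $j$. Condition on the policy's seed, the context sequence, and all labels other than $\omega_j$. Let $T_j$ count the arrivals at $x^j$, and let $T_{jk}$ count those priced in $\mathcal P_k$. Put $n=\lfloor4T_j/K\rfloor$, and write $\Pbb_k$ for the law of the history when $\omega_j=k$. Since $\sum_kT_{jk}\le T_j$, at most $K/4$ indices have $T_{jk}>n$. Therefore
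\[
\frac1K\sum_{k=1}^K\Pbb_0(T_{jk}\le n)\ge\frac34 .
\]
Let $\Pbb_k'$ be the law when the perturbation at $x^j$ acts only during the first $n$ visits to $\{x^j\}\times\mathcal P_k$. The experiments $\Pbb_k'$ and $\Pbb_k$ agree until a further visit is chosen, so they give $\{T_{jk}\le n\}$ the same probability.

The one-round laws under $\Pbb'_k$ and $\Pbb_0$ differ only on those $n$ visits. By backward induction on time, the affinity of the remaining history is at least $(1-C_3\eta^2)^i$ when $i$ perturbed visits remain. The affinity of $\Pbb_k'$ and $\Pbb_0$ is thus at least $1-C_3n\eta^2$, and their total variation distance is at most $\sqrt{2C_3n}\,\eta$. We obtain
\[
\frac1K\sum_{k=1}^K\Pbb_k(T_{jk}\le n)\ge\frac34-C\eta\sqrt{T_j/K}.
\]

\emph{Summation over contexts.}
Since $K\ge8$, we have $n\le T_j/2$. Under label $k$, the event $T_{jk}\le n$ forces regret at least $\eta T_j/2$ at $x^j$. Draw the labels independently and uniformly from $\{1,\dots,K\}$. The average regret is at least
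\[
\frac\eta2\sum_j\Big(\frac34\E T_j-C\eta K^{-1/2}\,\E T_j^{3/2}\Big).
\]
Each $T_j$ is binomial with mean $T/K_x\ge2^{-d}$, so $\E T_j^{3/2}\le(\E T_j^2)^{3/4}\le C(T/K_x)^{3/2}$. Also $K_xK\ge\eps^{-\gamma}=T\eps^2$. The last display is therefore at least
\[
\frac{\eta T}2\Big(\frac34-C\eta\sqrt{\frac T{K_xK}}\Big)\ge\frac{\eta T}2\Big(\frac34-Cc_0\Big).
\]
For small $c_0$, this is at least $c_0T\eps/4=c\,T^{(\gamma+1)/(\gamma+2)}$. Some label vector has regret at least this average.
\end{proof}

\end{document}
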